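# A short proof of the spectral bounds for block triangular preconditioners in weak Galerkin poroelasticity and elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wang proposed block triangular preconditioners for the lowest-order weak Galerkin discretization of linear poroelasticity and elasticity with constant coefficients and Dirichlet boundary conditions. We give a short proof of their spectral bounds and of the resulting convergence factors of unrestarted GMRES, for shape-regular meshes and exact block solves. Each preconditioned matrix is self-adjoint on the subspace where the homogeneous momentum equation holds, and its Rayleigh quotient there is a ratio of energies. The bounds follow from the inf-sup condition and the inequalities of Cauchy–Schwarz and Young. No static condensation, matrix factorization or eigenvalue perturbation is needed. For the three-field formulation, the original asymptotic statement becomes an explicit one: all eigenvalues but one lie in a positive interval that is independent of the mesh size, the time step and the material constants.

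## 1 Introduction

This paper concerns the linear systems that arise from Biot's equations [3],

$$
-\nabla\cdot\big(2\mu\,\varepsilon(u)+\lambda(\nabla\cdot u)I\big)+\alpha\nabla p=f,\qquad
\partial_t(\alpha\nabla\cdot u+c_0p)-\nabla\cdot(\kappa\nabla p)=s. \tag{1}
$$

They are posed on a bounded, connected Lipschitz polytope $\Omega\subset\mathbb R^d$, $d=2,3$, with Dirichlet data for the displacement $u$ and the pressure $p$. Here $\varepsilon(u)$ is the strain, and $\lambda,\mu,\alpha,\kappa>0$ and $c_0\ge0$ are constants. We write

$$
\epsilon=\frac{\mu}{\lambda+\mu}\in(0,1),
$$

so that the solid is nearly incompressible when $\epsilon$ is small.

Robust preconditioners for (1) are usually designed to be equivalent to the system matrix; see Lee et al. [14], Chen et al. [7] and Boon et al. [4]. Huang and Wang [10] instead allow one small eigenvalue to remain. They use the weak Galerkin (WG) scheme of Wang et al. [17], with time step $\Delta t$ and discrete inf-sup constant $\beta$. Their main result, developed over Sections 3 and 4 of [10], consists of four statements about the preconditioned matrices.

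* **(i)** For two-field poroelasticity, the eigenvalues lie in $[1,\,1+\alpha^2\epsilon/(\mu c_0)]$ if $c_0>0$. A corresponding bound in terms of $\kappa\Delta t$ holds if $c_0=0$.
* **(ii)** For elasticity, $\epsilon$ is a simple eigenvalue. The others equal $1$ or lie in $[\beta^2+\epsilon,\,d+\epsilon]$.
* **(iii)** For three-field poroelasticity, as $\epsilon\to0$, one eigenvalue is $O(\epsilon)$ and the others lie in $[\beta^2+O(\epsilon),\,d+O(\epsilon)]$. Since $1$ is an eigenvalue, this presupposes $\beta\le1$.
* **(iv)** The convergence factor of GMRES is at most $(d-\beta^2)/2$ in case (ii), and in case (iii) for small $\epsilon$.

The argument in [10] eliminates the face pressures and later restores them. It factors the saddle-point matrix and bounds three Schur complements by means of matrix square roots and singular values. It then infers (iii) from the limit $\epsilon\to0$, and (iv) from a theorem of Campbell et al. [6]. The sequels [12, 13] treat regularized systems and keep the elimination step. The three-field spectrum is located in [12, Lemma 3.2] through a further elimination, which leads to a quadratic equation.

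In this work we prove (i)–(iv) directly for the uncondensed matrices. Each matrix has the same first block row as its preconditioner. On the kernel of that row, the preconditioned matrix is self-adjoint with an explicit Rayleigh quotient (Lemma A.1). Statement (i) then follows by testing the first row with $u$, statement (ii) from the elementary bounds of Lemma 2.1, and statement (iii) from one weighted Young inequality. One explicit polynomial gives (iv). Because no limit is taken, the three-field bounds hold for every $\epsilon\in(0,1)$. We also prove the discrete inf-sup condition, which [10] quotes from [17].

The individual tools are known. The reduction of a triangular preconditioner to its second block is due to Murphy et al. [15] and was developed further by Southworth et al. [16]; see also [11, Appendix A]. Self-adjointness in a nonstandard inner product goes back to Bramble and Pasciak [5]. Outliers are removed by a linear factor in [6, 11]. The pressure norms of Section 4 correspond to those in [14], and the Young inequality with weight one appears in [10, Proposition 4.1]. Our contribution is the shorter route. In particular, we observe that other weights in that inequality give the lower bounds, so no perturbation argument is needed.

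Section 2 describes the discretization. Sections 3 and 4 treat the two- and three-field preconditioners, and Section 5 concludes. Appendix A, which is independent of the rest, contains the lemma on general saddle-point matrices.

## 2 Weak Galerkin discretization of poroelasticity

### 2.1 Spaces and matrices

Consider a conforming mesh of at least two convex quadrilaterals or hexahedra $E$, with diameters $h_E$ and multilinear reference maps $F_E$. We assume shape regularity: $|F_E'|\le Ch_E$ and $\det F_E'\ge h_E^d/C$, with one constant $C$ for all cells. The $L^2(\Omega)$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$.

A weak function $q=\{q^\circ,q^\partial\}$ has one constant value on each cell and one on each face. Let $W_h^0$ be the space of weak functions with $q^\partial=0$ on $\partial\Omega$, let $V_h^0=(W_h^0)^d$, and let $Z_h$ be the space of cellwise constants. Functions are identified with their coefficient vectors.

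Let $\Sigma(E)$ be the lowest-order Arbogast–Correa or Arbogast–Tao space [1, 2], in the form used in [10]. It is spanned by the constant vectors, the field $x$, and the Piola transforms of the fields $\Lambda\hat x$ with $\Lambda$ diagonal and traceless. The weak gradient $\nabla_wq|_E\in\Sigma(E)$ and the weak divergence $\nabla_w\cdot v\in Z_h$ are defined by

$$
(\nabla_wq,\phi)_E=\langle q^\partial-q^\circ,\phi\cdot n\rangle_{\partial E}\quad\forall\phi\in\Sigma(E),
\qquad
\int_E\nabla_w\cdot v=\int_{\partial E}v^\partial\cdot n. \tag{2}
$$

The gradient of a vector is taken row by row. The face fluxes are degrees of freedom for $\Sigma(E)$, so $\nabla_wq=0$ forces $q^\partial=q^\circ$ on every $\partial E$. By the boundary condition, $\|\nabla_wq\|$ is therefore a norm on $W_h^0$.

The symmetric matrices of the implicit Euler WG scheme are given by

$$
\begin{aligned}
v^TA_1v&=\|\nabla_wv\|^2, & v^TA_0v&=\|\nabla_w\cdot v\|^2,\\
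z^TMz&=\|z\|^2, & q^TDq&=c_0\|q^\circ\|^2+\kappa\Delta t\,\|\nabla_wq\|^2,
\end{aligned}
$$

for $v\in V_h^0$, $z\in Z_h$ and $q\in W_h^0$. Thus $A_1$, $M$ and $D$ are symmetric positive definite (SPD). The coupling matrices are given by

$$
z^TB^\circ v=-(z,\nabla_w\cdot v),\qquad Jq=q^\circ,\qquad B=J^TB^\circ .
$$

Let $\sigma>0$ be the largest number such that $\|\nabla_wq\|^2\ge\sigma\|q^\circ\|^2$ on $W_h^0$. Then

$$
\frac{\mu}{\alpha^2}\,q^TDq\ge\gamma\|q^\circ\|^2,
\qquad\text{where}\quad \gamma=\frac{\mu}{\alpha^2}(c_0+\kappa\Delta t\,\sigma)>0. \tag{3}
$$

### 2.2 The inf-sup condition

For $z\in Z_h$, define

$$
|z|_*=\max_{0\ne v\in V_h^0}\frac{(z,\nabla_w\cdot v)}{\|\nabla_wv\|},
\qquad
\beta=\min_{z\ne0,\ (z,1)=0}\frac{|z|_*}{\|z\|}.
$$

The equation $A_1u=(B^\circ)^Tz$ says that $(\nabla_wu,\nabla_wv)=-(z,\nabla_w\cdot v)$ for all $v$. The Cauchy–Schwarz inequality, with equality at $v=-u$, then gives

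$$
A_1u=(B^\circ)^Tz\quad\Longrightarrow\quad u^TA_1u=|z|_*^2. \tag{4}
$$

**Lemma 2.1.** *We have $|1|_*=0$, and $|z|_*\le\sqrt d\,\|z\|$ for all $z\in Z_h$. Moreover, $\beta\ge\beta_0>0$, where $\beta_0$ depends only on $\Omega$ and the shape-regularity constant.*

*Proof.* Summing the second identity in (2) over the cells gives $(1,\nabla_w\cdot v)=0$. Testing the first with constant vectors gives

$$
(z,\nabla_w\cdot v)=(zI,\nabla_wv)\le\sqrt d\,\|z\|\,\|\nabla_wv\|.
$$

For the last claim we use Fortin's argument [8]. On a bounded connected Lipschitz domain, every $z\in L^2(\Omega)$ of mean zero equals $\nabla\cdot\psi$ for some $\psi\in H_0^1(\Omega)^d$ with $\|\nabla\psi\|\le C_\Omega\|z\|$ [9, Chapter I, Corollary 2.4]. Given such a $z\in Z_h$, let $v\in V_h^0$ consist of the cell and face means of $\psi$. The faces are flat, so $\nabla_w\cdot v=z$ by the divergence theorem. For $\Phi=\nabla_wv$, (2) gives

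$$
\|\Phi\|_E^2=\langle v^\partial-v^\circ,\Phi n\rangle_{\partial E}
\le\|\psi-v^\circ\|_{\partial E}\,\|\Phi\|_{\partial E}
\le C'\,h_E^{1/2}\|\nabla\psi\|_E\;h_E^{-1/2}\|\Phi\|_E .
$$

The last step uses the scaled trace and Poincaré inequalities for $\psi$, and the inverse trace inequality for $\Phi$. The latter applies because $(\det F_E')\,\Phi\circ F_E$ is a polynomial of bounded degree. Hence $\|\nabla_wv\|\le C'C_\Omega\|z\|$, and we may take $\beta_0=1/(C'C_\Omega)$. ∎

By the lemma, the kernel of $(B^\circ)^T$ consists exactly of the constants. Our $\beta$ is therefore the constant defined in [10].

## 3 Two-field preconditioning

In this section and the next we apply Lemma A.1. As there, $X$ is the kernel of the first block row, $Q$ is the Rayleigh quotient (A.1), and $\theta_1\le\dots\le\theta_m$ are the eigenvalues on $X$. All remaining eigenvalues equal $1$. The GMRES convergence factor is the number $\rho$ in (A.2).

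### 3.1 Linear poroelasticity

The two-field matrix and preconditioner of [10] are

$$
\mathcal A_2=\begin{bmatrix}\epsilon A_1+A_0&\frac{\alpha\epsilon}{\mu}B^T\\[2pt] \frac{\alpha\epsilon}{\mu}B&-\frac{\epsilon}{\mu}D\end{bmatrix},
\qquad
\mathcal P_2=\begin{bmatrix}\epsilon A_1+A_0&\frac{\alpha\epsilon}{\mu}B^T\\[2pt] 0&-\frac{\epsilon}{\mu}D\end{bmatrix}.
$$

**Proposition 3.1.** *The eigenvalues of $\mathcal P_2^{-1}\mathcal A_2$ lie in $[1,\,1+\epsilon/\gamma]$.*

*Proof.* Let $(u,p)\in X$ and put $e=u^T(\epsilon A_1+A_0)u\ge\|\nabla_w\cdot u\|^2$. Testing the first row with $u$ gives

$$
e=\frac{\alpha\epsilon}{\mu}(p^\circ,\nabla_w\cdot u)\le\frac{\alpha\epsilon}{\mu}\|p^\circ\|\sqrt e .
$$

By (3), $e\le\frac{\epsilon}{\gamma}\cdot\frac{\epsilon}{\mu}p^TDp$. Hence $Q=1+e/(\frac{\epsilon}{\mu}p^TDp)$ lies in $[1,\,1+\epsilon/\gamma]$. ∎

This contains both cases of (i). For $c_0>0$, use $\gamma\ge\mu c_0/\alpha^2$. For $c_0=0$, the bound in [10] is ours with $\sigma$ replaced by $\lambda_{\min}(\tilde A_p)/\lambda_{\max}(M)$, where $\tilde A_p$ is the condensed pressure Laplacian. That ratio is at most $\sigma$, because $(q^\circ)^T\tilde A_pq^\circ=\min_{q^\partial}\|\nabla_wq\|^2$.

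### 3.2 Linear elasticity

In the unknowns $(\epsilon u,\nabla_w\cdot u)$, a system with matrix $\epsilon A_1+A_0$ becomes a saddle-point system. Its matrix and preconditioner in [10] are

$$
\mathcal A_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\-B^\circ&-\epsilon M\end{bmatrix},
\qquad
\mathcal P_{2,e}=\begin{bmatrix}A_1&-(B^\circ)^T\\0&-M\end{bmatrix}.
$$

**Proposition 3.2.** *The matrix $\mathcal P_{2,e}^{-1}\mathcal A_{2,e}$ has the simple eigenvalue $\epsilon$. Its other eigenvalues equal $1$ or lie in $[\beta^2+\epsilon,\,d+\epsilon]$. The GMRES bound (A.2) holds with*

$$
\rho=\frac{d-\beta^2}{d+\beta^2+2\epsilon}.
$$

*Proof.* For $(u,z)\in X$, (4) gives $Q=\epsilon+|z|_*^2/\|z\|^2$. By Lemma 2.1, $\epsilon\le Q\le d+\epsilon$, and $Q=\epsilon$ at $z=1$. On the hyperplane $(z,1)=0$ we have $Q\ge\beta^2+\epsilon$. Lemma A.1 gives all the claims. ∎

This proves (ii). Since $d\ge2$, we have $\rho\le(d-\beta^2)/2$, which is the first case of (iv). We also have $\rho\le(d-\beta_0^2)/(d+\beta_0^2)<1$, whereas $(d-\beta^2)/2\ge1$ when $d=3$ and $\beta\le1$.

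## 4 Three-field preconditioning

The three-field unknowns are the displacement, the scaled pressure $\frac\alpha\mu p$, and the scaled total pressure $\epsilon^{-1}\nabla_w\cdot u-\frac\alpha\mu p^\circ$. From now on we call them $(u,p,z)$. With $R=\frac{\mu}{\alpha^2}D+\epsilon J^TMJ$, the matrix and preconditioner of [10] are

$$
\mathcal A_3=\begin{bmatrix}A_1&0&-(B^\circ)^T\\0&-R&-\epsilon J^TM\\-B^\circ&-\epsilon MJ&-\epsilon M\end{bmatrix},
\qquad
\mathcal P_3=\begin{bmatrix}A_1&0&-(B^\circ)^T\\0&-R&0\\0&0&-M\end{bmatrix}.
$$

**Proposition 4.1.** *Let $b\in(0,1)$ satisfy $b\le\beta^2$, and put*

$$
\tau=\frac{\epsilon}{\epsilon+\gamma},\qquad a=\frac{b}{1+\epsilon/(1-b)} .
$$

*Counted with multiplicity, one eigenvalue of $\mathcal P_3^{-1}\mathcal A_3$ lies in $[(1-\sqrt\tau)\epsilon,\ \epsilon]$, and all the others lie in $[a,\ d+2\epsilon]$. The GMRES bound (A.2) holds with*

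$$
\rho=\frac{d+2\epsilon-a}{d+2\epsilon+a}.
$$

*If $\beta\ge1$, the same conclusions hold with $a=1-\sqrt{\epsilon\tau}$.*

*Proof.* Apply Lemma A.1 with $y=(p,z)$. By (4),

$$
Q=\frac{p^TRp+2\epsilon(p^\circ,z)+\epsilon\|z\|^2+|z|_*^2}{p^TRp+\|z\|^2}.
$$

By (3), $p^TRp\ge(\gamma+\epsilon)\|p^\circ\|^2$. Young's inequality therefore gives

$$
2\epsilon\,|(p^\circ,z)|\le t\,p^TRp+\frac{\epsilon\tau}{t}\|z\|^2\qquad\text{for every }t>0. \tag{5}
$$

*Upper bounds.* Taking $t=1$ and using $\tau<1$ and Lemma 2.1, we get $Q\le\max\{2,d+2\epsilon\}=d+2\epsilon$. At $(p,z)=(0,1)$ we have $Q=\epsilon$, so $\theta_1\le\epsilon$.

*Lower bounds.* Whenever $|z|_*^2\ge\eta\|z\|^2$, (5) gives

$$
Q\ge\min\Big\{1-t,\ \eta+\epsilon-\frac{\epsilon\tau}{t}\Big\}. \tag{6}
$$

On all of $X$ we may take $\eta=0$. The choice $t=\sqrt\tau$ then gives $\theta_1\ge(1-\sqrt\tau)\epsilon>0$.

On the hyperplane $(z,1)=0$ we may take $\eta=b$. Choose $t=1-a$. Since $\tau<1$ and $a<b$,

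$$
b+\epsilon-\frac{\epsilon\tau}{1-a}\ \ge\ b-\frac{\epsilon a}{1-a}\ \ge\ b-\frac{\epsilon a}{1-b}\ =\ a .
$$

Hence $\theta_2\ge a$. If $\beta\ge1$, take $\eta=1$ and $t=\sqrt{\epsilon\tau}$ instead, which gives $\theta_2\ge1-\sqrt{\epsilon\tau}$. In both cases the eigenvalue $1$ also lies in $[a,d+2\epsilon]$. ∎

Statement (iii) is a special case. If $\beta<1$, the choice $b=\beta^2$ places the cluster in

$$
\Big[\beta^2-\frac{\beta^2}{1-\beta^2}\,\epsilon,\ \ d+2\epsilon\Big].
$$

If $\beta\ge1$, the cluster lies in $[1-\epsilon/\sqrt\gamma,\ d+2\epsilon]$. This is (iii) for $\beta=1$, and it supplies the necessary replacement for $\beta>1$. For $\beta\le1$, the factor $\rho$ tends to $(d-\beta^2)/(d+\beta^2)<(d-\beta^2)/2$ as $\epsilon\to0$, which proves the second case of (iv). If $\gamma$ stays bounded away from zero, then $\theta_1/\epsilon\to1$. For fixed $\mu$, the outlier is then of exact order $1/\lambda$.

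The proposition also gives a bound that needs no smallness of $\epsilon$. Take $b=b_0:=\min\{\beta_0^2,\tfrac12\}$. Then all eigenvalues but one lie in

$$
\big[\,b_0/3,\ d+2\,\big].
$$

This interval depends only on $\Omega$ and the shape-regularity constant. Thus $\rho$ stays bounded away from $1$ uniformly in the mesh size, $\Delta t$, $\lambda$, $\mu$, $\alpha$, $\kappa$ and $c_0$.

## 5 Conclusions

We have derived the spectral bounds and GMRES convergence factors of [10] from one Rayleigh quotient. The face pressures needed no separate treatment, because they enter the estimates only through (3). The same argument made the three-field result explicit for all $\epsilon\in(0,1)$.

Some quantities still depend on the parameters. The two-field bound and the lower bound for the three-field outlier involve $\gamma$. As in [10], uniformity is claimed for the GMRES convergence factor and not for the constant in front of it. The incomplete Cholesky and algebraic multigrid variants, which [10] studies only numerically, are not analyzed here.

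## Appendix A. Triangular preconditioning for general saddle-point problems

Let $A$ and $\hat S$ be SPD, let $H$ be symmetric, and let $\hat S$ have size $m\ge2$. Put

$$
\mathcal A=\begin{bmatrix}A&G^T\\G&-H\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}A&G^T\\0&-\hat S\end{bmatrix},\qquad
T=\mathcal P^{-1}\mathcal A,
$$

and let $X=\{(u,y):Au+G^Ty=0\}$. On $X$ the component $y$ determines $u$. Hence $y'^T\hat Sy$ is an inner product on $X$, and we denote its norm by $\|\cdot\|_X$.

**Lemma A.1.**

*(a) The matrix $T$ maps $X$ into itself and is self-adjoint there, with Rayleigh quotient*

$$
Q(u,y)=\frac{u^TAu+y^THy}{y^T\hat Sy}. \tag{A.1}
$$

*Its eigenvalues $\theta_1\le\dots\le\theta_m$ on $X$ satisfy $\theta_1=\min Q$ and $\theta_m=\max Q$. If $Q\ge a$ on a hyperplane of $X$, then $\theta_2\ge a$. All remaining eigenvalues of $T$ equal $1$.*

*(b) Suppose that $\theta_1>0$ and $\theta_2,\dots,\theta_m\in[a,L]$ with $a>0$. Then the residuals of unrestarted GMRES for a system with matrix $T$ satisfy*

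$$
\|r_{k+2}\|_2\le\frac{\chi L}{\theta_1}\,\rho^k\,\|(I-T)r_0\|_2,
\qquad \rho=\frac{L-a}{L+a},\quad k\ge0, \tag{A.2}
$$

*where $\chi$ is the ratio of the largest to the smallest value of $\|x\|_2/\|x\|_X$ on $X\setminus\{0\}$.*

*Proof.* (a) The first block row of $\mathcal P(T-I)=\mathcal A-\mathcal P$ is zero, so $T-I$ maps every vector into $X$. Thus $X$ is invariant and $T$ is the identity modulo $X$, which accounts for the remaining eigenvalues.

Let $(u,y),(u',y')\in X$ and write $T(u,y)=(\tilde u,\tilde y)$. The second row of $\mathcal PT=\mathcal A$ gives $\hat S\tilde y=Hy-Gu$. Since $G^Ty'=-Au'$,

$$
y'^T\hat S\tilde y=y'^THy+u'^TAu .
$$

The right-hand side is symmetric, which proves self-adjointness and (A.1). The claims about the $\theta_j$ are the Courant–Fischer theorem.

(b) The polynomial

$$
\varphi(\theta)=\Big(1-\frac{\theta}{\theta_1}\Big)\Big(1-\frac{2\theta}{a+L}\Big)^k
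$$

vanishes at $\theta_1$ and has modulus at most $(L/\theta_1)\rho^k$ at $\theta_2,\dots,\theta_m$. By (a), this number bounds the norm of $\varphi(T)$ on $(X,\|\cdot\|_X)$. The polynomial $(1-\theta)\varphi(\theta)$ has degree $k+2$ and equals $1$ at $0$. The minimal residual property therefore gives $\|r_{k+2}\|_2\le\|\varphi(T)(I-T)r_0\|_2$. Since $(I-T)r_0\in X$, (A.2) follows. ∎
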